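# Mesh-independent convergence of Eisenstat SSOR preconditioned MINRES for singular curl–curl systems on a cubic grid

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the singular curl–curl system of magnetostatics on a uniform $N\times N\times N$ grid, with lumped edge elements, vanishing tangential boundary values, and reluctivity of bounded contrast. We prove that the unknowns can be ordered, and the diagonal of the symmetric successive over-relaxation (SSOR) preconditioner modified, so that the effective condition number is bounded independently of $N$. The triangular factor keeps the off-diagonal entries of the matrix, so there is no fill-in and Eisenstat's trick applies. In exact arithmetic, right preconditioned MINRES then solves the preconditioner weighted least squares problem to relative accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations, where $n$ is the number of unknowns. The proof makes the triangular solve carry out a multilevel method inside the null space of the matrix. We also show that, with the unmodified diagonal, the condition number is at least of order $N/\log N$ for every ordering and relaxation parameter. The constants in the construction are large, and its practical efficiency is not claimed.

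**KEYWORDS**

curl–curl matrix, Eisenstat's trick, MINRES method, ordering, SSOR preconditioner, symmetric singular systems

## 1 | INTRODUCTION

Let

$$Ax=b \tag{1}$$

be a linear system with a symmetric positive semidefinite matrix $A\in\mathbb R^{n\times n}$. Write $A=L+D_0+L^{\mathrm T}$, where $L$ is strictly lower triangular and $D_0$ is diagonal.

Sugihara, Hayami, and Zheng [1] proved that MINRES [2] with a positive definite right preconditioner $M$ finds a minimizer of $\|b-Ax\|_{M^{-1}}$, whether or not (1) is consistent. They used

$$M=\frac{\omega}{2-\omega}\Big(L+\frac D\omega\Big)D^{-1}\Big(L^{\mathrm T}+\frac D\omega\Big),\qquad 0<\omega<2, \tag{2}$$

where $D$ is obtained from $D_0$ by replacing its nonpositive entries. By Eisenstat's trick [3], an iteration with (2) costs little more than an unpreconditioned one. The resulting method, MINRES with E-SSOR, performed well in their experiments on electromagnetic problems. They presented it as a general purpose method, as distinct from the scalable solvers designed for such problems.

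Their algorithm remains valid for every positive diagonal $D$ and every ordering of the unknowns. We ask how good it can become with these two choices. Let $\kappa(M^{-1}A)$ denote the ratio of the largest to the smallest nonzero eigenvalue. For the problem of Section 1.1 we obtain the following.

| Choice in (2) | $\kappa(M^{-1}A)$ | Reference |
|---|---|---|
| Constructed ordering and $D$, $\omega=1$ | $O(1)$ | Theorem 1 |
| $D=D_0$, any ordering, any $\omega$ | $\Omega(N/\log N)$ | Theorem 2 |
| $D=D_0$, lexicographic ordering, suitable $\omega$, constant reluctivity | $O(N)$ | Proposition 1 |

The first line is the main result, and its proof exploits the singularity of $A$. A discrete gradient has zero energy however large it is. Back substitution can therefore use gradients to store numbers, transport them, and add them. We choose the ordering and $D$ so that these operations form a multilevel preconditioner.

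### 1.1 | Application (static magnetic field analysis)

Consider $\nabla\times(\mu\nabla\times\vec A)=\vec J$ in a cube, with zero tangential component of $\vec A$ on the boundary. The grid has vertices $\{0,\dots,N\}^3$, where $N\ge2$. Edges contained in the boundary have the value zero. The remaining $n=3N(N-1)^2$ edges carry the unknowns.

Let $C$ map an edge field to its circulations around the faces $f$, and set

$$A=C^{\mathrm T}\operatorname{diag}(\mu_f)\,C,\qquad 1\le\mu_f\le\Lambda. \tag{3}$$

Up to a scalar factor, this includes Yee's scheme and the lowest order hexahedral edge elements with vertex quadrature. No smoothness of the reluctivity $\mu$ is assumed, and no gauge is imposed.

Two edges are *adjacent* if they lie on a common face $f$. The corresponding entry of $A$ is then $\pm\mu_f$. An edge $e$ has at most 12 adjacent edges, and $A_{ee}$ is the sum of the weights of its four faces.

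### 1.2 | Earlier work

For scalar elliptic problems, the classical generalized SSOR and modified incomplete Cholesky methods reduce the condition number from $O(N^2)$ to $O(N)$ [4,5]. Greenbaum and Rodrigue [6] studied optimal preconditioners with a prescribed sparsity pattern. Igarashi [7] analyzed why the singular curl–curl matrix is better suited to iteration than its gauged versions. See also [8] for symmetric splittings as preconditioners for singular systems, and [9] for a recent use of symmetric Gauss–Seidel preconditioning in electromagnetics.

Multigrid [10] and auxiliary space methods [11] already give mesh-independent convergence for curl–curl problems, using additional spaces and transfer operators. The idea closest to ours is Griebel's [12]: multilevel methods are classical iterations on a semidefinite system *enlarged* by coarse grid unknowns. Iwashita et al. [13] related such enlarged systems to potential formulations in electromagnetics. Here the system is not enlarged, and the factor couples only edges of a common face. We know of no earlier mesh-independent bound for (3) under this restriction.

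Our proof uses the norm equivalence behind the BPX preconditioner [14,15], a decomposition of the type used in [11], and routing of networks in three dimensions [16].

## 2 | MINRES WITH E-SSOR

We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on $\Lambda$, and $X\asymp Y$ if the reverse also holds. "Bounded" has the same meaning. Unmarked norms are Euclidean.

Until Section 5 we take $\omega=1$, so that

$$M=T^{\mathrm T}D^{-1}T,\qquad T=D+L^{\mathrm T}.$$

Eisenstat's trick is the identity

$$T^{-\mathrm T}AT^{-1}v=y+T^{-\mathrm T}\big(v-(2D-D_0)y\big),\qquad y=T^{-1}v.$$

We describe an ordering by the sequence in which *back* substitution visits the edges. Write $e'\prec e$, and call $e'$ *earlier*, if $e'$ has the larger index. Then

$$(Tu)_e=D_{ee}u_e+\sum_{e'\prec e}A_{ee'}u_{e'}. \tag{4}$$

Reversing edges transforms $A$ and $M$ by the same diagonal sign matrix, so we may orient the edges as we wish.

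Let $G$ be the discrete gradient on vertex functions that vanish on the boundary. Then $CG=0$. With all edges oriented along the positive axes, let $|u|_1^2$ be the sum of $(u_e-u_{e'})^2$ over all pairs of grid edges that are unit translates of each other. We have

$$\|Cu\|^2+\|G^{\mathrm T}u\|^2=|u|_1^2. \tag{5}$$

Indeed, products of perpendicular edges cancel on the left, and the remaining terms give the right side. The boundary condition gives $\|u\|\lesssim N|u|_1$. Hence the null space of $A$ is the range of $G$, which has dimension $(N-1)^3$.

## 3 | CONSTRUCTION OF THE ORDERING AND THE DIAGONAL

### 3.1 | Blocks and planes

Let $k$ be a large integer depending only on $\Lambda$, to be fixed in Section 3.3. Assume $N\ge2k$. Choose $m=2^J$ with $k\le N/m<2k$, and put

$$c_i=\lfloor iN/m\rfloor,\qquad \ell_i=\frac{c_{i+1}-c_i}{2k}\in[\tfrac12,1].$$

Divide $\{0,\dots,N\}$ into intervals $I_0,\dots,I_m$ by assigning each integer to a nearest $c_i$. For $p\in\{0,\dots,m\}^3$, *block* $p$ is $I_{p_1}\times I_{p_2}\times I_{p_3}$. Its *center* is $(c_{p_1},c_{p_2},c_{p_3})$.

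Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the coordinate vectors. The unknown edges from block $p$ to block $p+\mathbf e_\nu$, oriented along $\mathbf e_\nu$, form the *patch* $(\nu,p)$. The patches with the same $\nu$ and $p_\nu$ form a *plane*.

Call $p$ *free for* $\nu$ if neither of its other two coordinates is $0$ or $m$. A *coarse field* is a triple $V=(V^1,V^2,V^3)$ of functions on $\{0,\dots,m\}^3$, where $V^\nu$ vanishes at points that are not free for $\nu$. Let $|V|_1^2$ be the sum of their squared nearest neighbor differences.

Define the edge field $\Pi V$ to be $\ell_{p_\nu}V^\nu(p)$ on patch $(\nu,p)$ and zero outside the planes.

**Lemma 1.** *We have $\|C\Pi V\|\lesssim|V|_1$. Every edge field $u$ can be written as*

$$u=\Pi V+G\psi+z,\qquad |V|_1+\|z\|\lesssim\|Cu\|.$$

*Proof.* The contribution of a plane to a circulation is zero or a difference of the values of neighboring patches. This proves the first assertion.

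For the second, subtract a gradient so that $G^{\mathrm T}u=0$. Then $|u|_1=\|Cu\|$ by (5). For $p_\nu<m$, let $V^\nu(p)$ be $2k$ times the mean of $u$ along the segment joining the centers of $p$ and $p+\mathbf e_\nu$. For $p_\nu=m$, copy the value at $p-\mathbf e_\nu$. Then $|V|_1\lesssim|u|_1$, and each patch value of $\Pi V$ is the sum of $u$ along the corresponding segment.

Let $\psi(v)$ be the oriented sum of $u$ along a shortest lattice path from the center of the block of $v$ to $v$. If $v$ is on the boundary, so is this path, and $\psi(v)=0$. Each entry of $z=u-\Pi V-G\psi$ is the circulation of $u$ around a loop of bounded length within at most two blocks. It is therefore a sum of boundedly many nearby entries of $\pm Cu$. □

### 3.2 | Wires and gates

A *wire* is a directed simple lattice path of interior vertices. Its straight pieces have at least five edges, and its intersection with any face is empty or a subpath.

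The *sleeve* of a wire consists of the edges with exactly one end on the wire, oriented outward. A field that is constant on a sleeve and zero elsewhere is a gradient. A face $f$ meeting the wire contains exactly two sleeve edges. They have opposite signs in the circulation, so their entry in $A$ is $-\mu_f$.

Let $q$ be the last vertex of a wire and $d$ its final direction. Choose a coordinate direction $d'\perp d$. We call $(q,q+d)$ the *tail*, and the two edges $(q,q\pm d')$ the *lids*.

Every wire begins at a gate of one of the first three types below. The gate specifies a *head* $h$ in its sleeve and possibly a *counter edge* $c$. The fourth type connects the end of a wire to a plane.

**Source.** The wire starts at $v$ in a direction $d_0$. Its head is $(v,v-d_0)$, and $D_{hh}=1$.

**Relay.** Given an incoming wire with $q,d,d'$ as above and a sign $\sigma$, the new wire starts at $v=q+d+\sigma d'$ in the direction $\sigma d'$. Put

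$$h=(v,q+d),\qquad c=(v,q+\sigma d').$$

The *contact face* $f$ containing $q$ and $v$ consists of $h$, $c$, the incoming tail $t$, and an incoming lid. We have $A_{ht}=-\mu_f$ and $A_{ct}=\mu_f$. For a *gain* $g\in[\Lambda/(\Lambda+1),1]$, set

$$D_{hh}=\mu_f/g,\qquad D_{cc}=A_{cc}-\mu_f/g. \tag{6}$$

A wire may feed two relays, one for each sign.

**Adder.** In local coordinates, the new wire starts at $v=0$ in the direction $\mathbf e_3$. Four incoming wires end as follows, with their lids in the plane $x_3=0$.

| $i$ | Last vertex $q_i$ | Final direction |
|---|---|---|
| 1 | $(1,1,0)$ | $-\mathbf e_2$ |
| 2 | $(-1,1,0)$ | $\mathbf e_1$ |
| 3 | $(1,-1,0)$ | $\mathbf e_2$ |
| 4 | $(-1,-1,0)$ | $\mathbf e_1$ |

Let $\mu_i$ be the weight of the contact face containing $v$ and $q_i$, and let $a_i$ be the value on the $i$th tail. The four tails contribute the following terms to $Au$.

| Edge | Name | Contribution |
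|---|---|---|
| $(v,v+\mathbf e_1)$ | head $h$ | $-\mu_1a_1-\mu_3a_3$ |
| $(v,v+\mathbf e_2)$ | flank | $\mu_1a_1-\mu_2a_2$ |
| $(v,v-\mathbf e_2)$ | flank | $\mu_3a_3-\mu_4a_4$ |
| $(v,v-\mathbf e_1)$ | counter edge $c$ | $\mu_2a_2+\mu_4a_4$ |

Set

$$D_{hh}=1,\qquad D_{cc}=A_{cc}-1. \tag{7}$$

**Outlet.** A wire ends with $d=\mathbf e_\nu$, and its last edge $h=(q-d,q)$ belongs to a patch $(\nu,p)$. We call $h$ the head of that patch. Its counter edges are the plane edges $c_\pm=(q-d\pm d',q\pm d')$. If $\mu_\pm$ is the weight of the face containing $h$ and $c_\pm$, set

$$D_{hh}=\mu_++\mu_-,\qquad D_{c_\pm c_\pm}=A_{c_\pm c_\pm}-\mu_\pm. \tag{8}$$

We impose two separation rules.

- **(S1)** Only contact faces contain vertices of two different wires.
- **(S2)** A wire touches an edge of a plane only by running through that edge. Such a crossing has distance at least five from the boundary, other planes, other wires, other crossings, and all bends. It also has this distance from the ends of the wire, except for the end at which it is an outlet.

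In particular, the sleeves and planes are pairwise disjoint sets of edges. No two counter edges are adjacent, and no two lids are adjacent.

The *backbone* of a wire is a shortest chain of adjacent sleeve edges from its head to its tail that avoids the lids, the counter edge, and the flanks.

To see that it exists, note that the four lateral sleeve edges at a straight vertex form a cycle. Successive cycles are joined, also across a bend. Deleting the specified edges at the two ends leaves every remaining edge connected to the nearest full cycle. Thus two remaining edges attached $j$ steps apart on the wire are joined by a chain of length $\lesssim j+1$. Conversely, adjacent sleeve edges are attached at most two steps apart. This gives the following properties.

- The length of the backbone is comparable to that of the wire, and only consecutive backbone edges are adjacent.
- Backbone edges attached a bounded number of steps apart on the wire are a bounded number of steps apart on the backbone.
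- After the lids and the counter edge are deleted, each sleeve edge is joined to the backbone by a chain of bounded length.

Let $S$ be the union of the backbones. A *signal* is a vector $s\in\mathbb R^S$. Its *defect* at $e\in S$ is

$$
\delta_e(s)=
\begin{cases}
s_e & \text{at the head of a source},\\
\mu_f(s_e/g-s_t) & \text{at the head of a relay},\\
s_e-\mu_1a_1-\mu_3a_3 & \text{at the head of an adder},\\
\mu_f(s_e-s_{e^-}) & \text{otherwise}.
\end{cases} \tag{9}
$$

In the last case, $e^-$ is the predecessor of $e$ and $f$ is their common face. Put $Q(s)=\sum_{e\in S}\delta_e(s)^2$.

When the defects vanish, wires copy numbers, relays multiply them by their gains, and adders add them. We use three *modules*, each made of boundedly many gates and wires of bounded length.

1. Two relays of gain one duplicate a number.
2. A chain of relays multiplies by any prescribed factor in $[1/(16\Lambda),1]$. The number of relays depends only on $\Lambda$.
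3. To form $a+a'$, duplicate both numbers and feed $a/\mu_1$, $a/\mu_2$, $a'/\mu_3$, $a'/\mu_4$ to an adder.

Adders occur only in the third module. Hence, for an arbitrary signal,

$$\mu_1a_1-\mu_2a_2\quad\text{and}\quad\mu_3a_3-\mu_4a_4 \tag{10}$$

are linear combinations, with bounded coefficients, of the defects in that module.

### 3.3 | The multilevel network

We build one network for each $\nu\in\{1,2,3\}$. Its nodes are the pairs $(j,p)$, where $0\le j<J$ and $p\in2^j\mathbb Z^3\cap[0,m]^3$ is free for $\nu$. Let $P_j$ be trilinear interpolation from level $j+1$ to level $j$. Its nonzero entries lie in $[1/8,1]$, with at most 8 in a row and 27 in a column.

Node $(j,p)$ has a *main wire* of length $\asymp2^j$, whose tail value we denote by $w_j^\nu(p)$. For $j=J-1$, this wire starts at a source. For $j<J-1$, it is fed by modules that form

$$\tfrac12(P_jw_{j+1}^\nu)(p).$$

Their inputs arrive from the main wires of level $j+1$ through duplicating modules and wires of length $\lesssim2^j$. Finally, if $p_\nu<m$, the value $w_0^\nu(p)$ is multiplied by $\ell_{p_\nu}$ and sent to an outlet in patch $(\nu,p)$.

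These networks are acyclic. We check that they fit into the grid.

First, assign routes at the level of blocks. Place the modules of $(0,p)$ in block $p$. For $j\ge1$, place those of $(j,p)$ in a block whose three coordinates each differ from those of $p$ by $2^{j-1}$. Its main wire runs $2^{j-1}$ blocks along an axis and returns. Route the connections between levels by changing one block coordinate at a time.

Consider the main wires of level $j\ge1$ and the connections into that level. Every block on these routes has at least two coordinates that are odd multiples of $2^{j-1}$ or of $2^j$. A given block can therefore be used by only boundedly many levels. Each level uses it boundedly many times, because its nodes have spacing $2^j$ and its routes pass through $O(2^j)$ blocks. Thus the number of gates and wire pieces in a block is bounded independently of both $m$ and $k$.

Next, route the wires inside the blocks. Give each gate its own box of fixed size, and give the wires separated crossing points on the block interfaces. In each block, boundedly many pairs of terminals must be joined. In three dimensions this can be done by disjoint rectilinear arcs, for example with a separate vertical line for each terminal and a separate height for each connection (cf. [16]).

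Only finitely many connection patterns occur. Hence one value of $k$ leaves room for all of them, with long straight pieces and with (S1) and (S2). Larger blocks require only longer straight pieces at the interfaces. We fix this $k$.

### 3.4 | The ordering

Fix a coloring of the unknown edges with 13 colors in which adjacent edges have different colors.

**Algorithm 1** Ordering $\prec$ and diagonal $D$

1. Treat the wires in topological order. For each, list the backbone from head to tail. Then list the other sleeve edges, except the lids and the counter edge, by increasing distance from the backbone.
2. Treat the planes for $\nu=1$, then $\nu=2$, then $\nu=3$. In each plane, list the heads. Then list the other edges, except the counter edges, by increasing distance from the heads.
3. List all counter edges.
4. List all lids.
5. List all remaining edges, called *ordinary*, by color.
6. For heads and counter edges, use the values of $D$ in Section 3.2. For lids and ordinary edges, put $D_{ee}=A_{ee}$.
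7. Call every other edge *regular*. For a regular edge $e$, let $D_{ee}$ be the sum of $\mu_f$ over the faces that $e$ shares with earlier edges of its own sleeve or plane.

In steps 1 and 2, distance is measured by adjacency within the sleeve or plane, with lids and counter edges deleted. Ties are broken by color.

Every regular edge has an earlier neighbor in its own sleeve or plane. In (6), we have $\mu_f/g\le\mu_f+1$, whereas both $A_{hh}$ and $A_{cc}$ are at least $\mu_f+3$. Together with (7) and (8), this gives

$$1\le D_{ee}\le A_{ee}\le4\Lambda\qquad\text{for all }e. \tag{11}$$

## 4 | CONVERGENCE ANALYSIS

**Theorem 1.** *For every $\Lambda\ge1$ there are constants $0<\alpha\le\beta$ with the following property. For every $N\ge2$ and every matrix (3), there are an ordering of the unknowns and a diagonal matrix $D$, with $1\le D_{ee}\le A_{ee}$, such that all nonzero eigenvalues of $M^{-1}A$ lie in $[\alpha,\beta]$, where*

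$$M=(L+D)D^{-1}(L^{\mathrm T}+D).$$

*The ordering depends only on $N$ and $\Lambda$. For fixed $\Lambda$, the ordering and $D$ can be computed in $O(n)$ operations.*

We first prove three lemmas for $N\ge2k$. For a signal $s$, let $V(s)$ be the coarse field with components $w_0^\nu$.

**Lemma 2.** *Every signal satisfies $|V(s)|_1^2\lesssim Q(s)$. Every coarse field $V$ equals $V(s)$ for some signal with $Q(s)\lesssim|V|_1^2$.*

*Proof.* We use the BPX equivalence [14,15] in the form

$$|V|_1^2\asymp\min\sum_{\nu=1}^3\sum_{j=0}^{J-1}2^{-j}\big\|w_j^\nu-\tfrac12P_jw_{j+1}^\nu\big\|^2, \tag{12}$$

where the minimum is subject to $w_0^\nu=V^\nu$ and $w_J^\nu=0$.

We recall its standard proof to cover our boundary conditions. Let $v_j$ be the piecewise trilinear function on $[0,m]^3$, with mesh size $2^j$, whose nodal values are $2^{-j}(w_j^\nu-\frac12P_jw_{j+1}^\nu)$. The sum of the $v_j$ is the interpolant $v$ of $V^\nu$. The $j$th term in (12) is comparable to $4^{-j}\|v_j\|_{L^2}^2$.

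Trilinear polynomials are harmonic. Integration by parts on the cells of level $j$, followed by trace and inverse inequalities, therefore gives

$$|(\nabla v_i,\nabla v_j)_{L^2}|\lesssim2^{-(j-i)/2}\big(2^{-i}\|v_i\|_{L^2}\big)\big(2^{-j}\|v_j\|_{L^2}\big),\qquad i\le j.$$

Summation proves "$\lesssim$" in (12).

For the converse, take $v_j=(R_j-R_{j+1})v$, where $R_j$ is the Ritz projection and $R_J=0$. The Poisson problem with Dirichlet conditions on four faces of the cube and Neumann conditions on the other two is $H^2$-regular, by reflection. Duality gives $\|v_j\|_{L^2}\lesssim2^j\|\nabla v_j\|_{L^2}$, and the gradients $\nabla v_j$ are orthogonal. This proves (12).

Now let $s$ be a signal. By construction, each entry of $w_j^\nu-\frac12P_jw_{j+1}^\nu$ is a combination of $O(2^j)$ defects with bounded coefficients. Each defect occurs for boundedly many nodes. The Cauchy–Schwarz inequality and (12) give the first assertion.

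Given $V$, choose a minimizer in (12). Distribute each entry of $w_j^\nu-\frac12P_jw_{j+1}^\nu$ in equal increments along the backbone of its main wire, and make all other defects zero. That backbone has length $\asymp2^j$, so $Q(s)$ is bounded by a constant times the sum in (12). □

We next extend a signal to an edge field. At a wire vertex $v$, let $\phi(v)$ be the value of $s$ on a backbone edge attached nearest to $v$ along that wire. Put $\phi=0$ elsewhere, and define

$$u(s)=\Pi V(s)-G\phi. \tag{13}$$

**Lemma 3.** *We have $\|u(s)|_S-s\|^2+\|Tu(s)\|^2\lesssim Q(s)$.*

*Proof.* Write $u=u(s)$. At a given edge, write $x\approx y$ if $x-y$ is a combination, with bounded coefficients, of defects and nearest neighbor differences of $V(s)$ located within a bounded distance. Squaring such errors and summing over the edges gives at most a constant times $Q(s)+|V(s)|_1^2$. By Lemma 2, this is $\lesssim Q(s)$.

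The properties of the backbones give the following relations.

- On a sleeve edge, $u_e\approx$ the nearby signal value on that wire.
- On a plane edge, $u_e\approx(\Pi V(s))_e$.
- On an ordinary edge, $u_e\approx0$.

In particular, $u_e\approx s_e$ on $S$. Also, $(Au)_e=(A\Pi V(s))_e\approx0$ everywhere. It remains to show that $(Tu)_e\approx0$ for each type of edge.

**(Point 1) Backbone edges.** By (S1), the only earlier neighbors that a sleeve edge listed in step 1 can have outside its own sleeve are incoming tails. This happens only at heads and flanks. Apart from these tails, the only earlier neighbor of a backbone edge is its predecessor. Therefore, for *every* edge field $y$,

$$(Ty)_e=\delta_e(y|_S),\qquad e\in S. \tag{14}$$

Taking $y=u$ gives $(Tu)_e\approx0$.

**(Point 2) Other regular sleeve edges.** By step 7, the diagonal term and the earlier edges of the same sleeve contribute $\sum\mu_f(u_e-u_{e'})\approx0$. At a flank, the incoming tails also contribute one of the expressions (10), up to $\approx$. These are $\approx0$.

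**(Point 3) Regular plane edges.** The contribution of the plane itself is again a sum of differences and is $\approx0$.

Consider a face through $e$ that also meets a sleeve or another plane. It contains two edges of that sleeve or plane, with opposite signs and with values that agree up to $\approx$. Either both are earlier than $e$ or both are later. Indeed, by (S2), the only exceptions could be the two faces at an outlet that contain both a lid and plane edges. Their plane edges are a head and a counter edge, so they are not regular. Thus all additional contributions are $\approx0$.

**(Point 4) Outlets.** Let $a$ be the tail value. The network gives $(\Pi V(s))_h\approx a$.

On two of the four faces through $h$, both sleeve edges are earlier, and their contributions cancel up to $\approx$. On the other two, the lid is later. The remaining sleeve edge contributes $\approx-\mu_\pm a$ to row $h$ and $\approx\mu_\pm a$ to row $c_\pm$. All four plane neighbors of $c_\pm$ are earlier than $c_\pm$. Hence (8) gives

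$$(Tu)_h\approx(D_{hh}-\mu_+-\mu_-)a=0,$$

$$(Tu)_{c_\pm}\approx(D_{c_\pm c_\pm}-A_{c_\pm c_\pm}+\mu_\pm)a=0.$$

**(Point 5) Counter edges of wires.** Let $a$ be the signal at the head. The four neighbors of $c$ in its own sleeve are earlier. Its other earlier neighbors are incoming tails.

At a relay, the tail contributes $\approx\mu_fa/g$. At an adder, the tails contribute $\approx\mu_2a_2+\mu_4a_4\approx a$, by (9) and (10). In both cases, (6) and (7) give

$$(Tu)_c\approx(D_{cc}-A_{cc}+D_{hh})a=0.$$

**(Point 6) Lids and ordinary edges.** Here $D_{ee}=A_{ee}$, and every later neighbor is ordinary. Thus

$$(Tu)_e=(Au)_e-\sum_{e'\succ e}A_{ee'}u_{e'}\approx0.$$

This covers all edges. □

**Lemma 4.** *Every edge field $y$ satisfies $\|y\|\lesssim\|Ty\|+\|y|_S\|$.*

*Proof.* Consider a chain $e_1\prec e_2\prec\cdots$ of successively adjacent edges outside $S$. We claim that its length is bounded.

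Its part in step 1 of Algorithm 1 lies in a single sleeve, because incoming tails belong to $S$. Along this part the pair (distance, color) increases lexicographically, and it takes boundedly many values. The same argument applies to each of the at most three planes visited in step 2. Steps 3, 4, and 5 contribute at most 1, 1, and 13 edges. This proves the claim.

By (4) and (11),

$$|y_e|\le|(Ty)_e|+\Lambda\sum_{\substack{e'\prec e\\ e'\text{ adjacent to }e}}|y_{e'}|.$$

Substitute this inequality into itself, stopping at edges of $S$. After boundedly many substitutions, $|y_e|$ is bounded in terms of nearby entries of $Ty$ and $y|_S$. Squaring and summing proves the lemma. □

*Proof of Theorem 1.* For the finitely many $N<2k$, take any ordering and $D=D_0$. The rank of $A$ does not depend on $\mu$, so the assertion follows by compactness.

Let $N\ge2k$, and use Algorithm 1. By (11), we have $\|T\|\lesssim1$ and

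$$y^{\mathrm T}My\asymp\|Ty\|^2,\qquad y^{\mathrm T}Ay\asymp\|Cy\|^2.$$

**(Point 1)** *Every $y$ satisfies $\|Cy\|\lesssim\|Ty\|$.*

Put $s=y|_S$. By (14), $Q(s)\le\|Ty\|^2$. Lemmas 3 and 4 give

$$\|y-u(s)\|\lesssim\|Ty\|+\|Tu(s)\|+\|s-u(s)|_S\|\lesssim\|Ty\|.$$

The gradient in (13) has no curl. Hence Lemmas 1 and 2 give

$$\|Cu(s)\|=\|C\Pi V(s)\|\lesssim Q(s)^{1/2}\le\|Ty\|.$$

Since $\|C\|\lesssim1$, Point 1 follows.

**(Point 2)** *For every $y$ there is a $\chi$ such that $\|T(y+G\chi)\|\lesssim\|Cy\|$.*

Write $y=\Pi V+G\psi+z$ as in Lemma 1. By Lemma 2, choose $s$ with $V(s)=V$ and $Q(s)\lesssim\|Cy\|^2$. The field $u(s)+z$ differs from $y$ by a gradient, and Lemma 3 gives

$$\|T(u(s)+z)\|\lesssim Q(s)^{1/2}+\|z\|\lesssim\|Cy\|.$$

Now let $Ay=\lambda My$ with $y\ne0$ and $\lambda\ne0$. Point 1 gives $\lambda\lesssim1$. Moreover, $G^{\mathrm T}My=0$, so $y$ minimizes the $M$-norm among the fields $y+G\chi$. Point 2 then gives $y^{\mathrm T}My\lesssim y^{\mathrm T}Ay$, that is, $\lambda\gtrsim1$.

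Finally, the layout takes bounded work per block and does not depend on the values $\mu_f$. The backbones and the ordering are found by breadth-first search, greedy coloring, and topological and bucket sorting. Each entry of $D$ takes bounded work. The total is $O(n)$. □

### 4.1 | Convergence and computational cost of MINRES

**Corollary 1.** *Let $A$ and $M$ be as in Theorem 1. Let $b$ and the initial vector be arbitrary, and let $r_*$ be the residual of a minimizer $x_*$ of $\|b-Ax\|_{M^{-1}}$. In exact arithmetic, MINRES with E-SSOR satisfies*

$$\|r_j-r_*\|_{M^{-1}}\le2\left(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\right)^{j}\|r_0-r_*\|_{M^{-1}}.$$

*For fixed $\Lambda$ and $0<\varepsilon\le1/2$, both this error and the flux error $\|C(x_j-x_*)\|$ are reduced by the factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations.*

*Proof.* We have $AM^{-1}r_*=0$, so $r_*$ is $M^{-1}$-orthogonal to the range of $A$. As in the decomposition in [1, Section 3.1], MINRES therefore minimizes $\|p(AM^{-1})(r_0-r_*)\|_{M^{-1}}$ over polynomials of degree at most $j$ with $p(0)=1$. The Chebyshev polynomial for $[\alpha,\beta]$ gives the estimate.

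Theorem 1 also gives $\|Ay\|_{M^{-1}}\asymp\|Cy\|$, which we apply to $y=x_j-x_*$. Each iteration takes $O(n)$ operations. □

An iteration has the same operation count as in [1]. For an inconsistent system, the limit is the weighted least squares solution of [1], which in general differs from the Euclidean one.

With cellwise constant reluctivity, the exactly integrated edge element matrix lies between $A/3$ and $A$ as a quadratic form. The same $M$ is therefore mesh-independent for that matrix too, although Eisenstat's trick is then unavailable.

## 5 | SSOR WITH THE UNMODIFIED DIAGONAL

We now show that the modification of the diagonal cannot be omitted. The lower bound holds for general semidefinite matrices. It combines Kahan's determinant argument [17] with a perturbation estimate for Cholesky factors (cf. [18]).

**Theorem 2.** *Let $A\in\mathbb R^{n\times n}$, $n\ge2$, be symmetric positive semidefinite, with positive diagonal and rank $r$. Let $\lambda$ be the smallest positive eigenvalue of $D_0^{-1}A$. For every ordering and every $\omega\in(0,2)$, the preconditioner (2) with $D=D_0$ satisfies*

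$$\kappa(M^{-1}A)\ge\frac{c}{\log n}\sqrt{\frac{r}{n\lambda}},$$

*where $c>0$ is an absolute constant. In particular, $\kappa(M^{-1}A)\gtrsim N/\log N$ for the matrices (3).*

*Proof.* By diagonal scaling, assume $D_0=I$. Put

$$\sigma=\frac2\omega-1,\qquad X=(L+I/\omega)^{-1},\qquad Y=I-\sigma X.$$

The matrix $M^{-1}A$ is similar to

$$B=\sigma XAX^{\mathrm T}=I-YY^{\mathrm T}. \tag{15}$$

Thus $0\preceq B\preceq I$, and $t:=\|I-Y\|\le2$. Let $\beta_-$ and $\beta_+$ be the smallest positive and the largest eigenvalue of $B$. The min–max principle, applied to the congruence in (15), gives

$$\beta_-\le\sigma\lambda\|X\|^2=\lambda t^2/\sigma. \tag{16}$$

First, let $\omega\le3/2$. Since $\beta_+\ge B_{11}=\sigma\omega^2$, we obtain $\kappa\ge(2-\omega)^2/(4\lambda)\ge1/(16\lambda)$. Together with $\kappa\ge1$, this gives $\kappa\ge1/(4\sqrt\lambda)$, which suffices.

Next, let $\omega>3/2$. The triangular matrix $Y$ has diagonal $\omega-1>0$, so

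$$(1-\beta_-)^r\ge\det(I-B)=(\omega-1)^{2n}.$$

Taking logarithms gives $\beta_-\le6n\sigma/r$. The geometric mean of this bound and (16) is

$$\beta_-\le t\sqrt{6n\lambda/r}. \tag{17}$$

It remains to prove $t=O(\beta_+\log n)$. This is immediate if $\beta_+>1/2$. Otherwise, let $Y(\tau)$ be the Cholesky factor of $I-\tau B$, so that $Y(0)=I$ and $Y(1)=Y$. Differentiation gives

$$Y'(\tau)=-Y(\tau)\,\mathcal L\big(Y(\tau)^{-1}BY(\tau)^{-\mathrm T}\big),$$

where $\mathcal L$ keeps the strictly lower triangular part and half of the diagonal. With respect to the spectral norm, $\|\mathcal L\|=O(\log n)$ [19]. Also, $\|Y(\tau)\|\le1$ and $\|Y(\tau)^{-1}\|^2\le2$. Integration proves the bound on $t$, and (17) gives the general assertion.

For (3), we have $r/n\ge2/3$. The field with third component $\sin(\pi x_1/N)\sin(\pi x_2/N)$ and zero other components is orthogonal to the null space. By (5) and the bounds on $\mu$, it shows that $\lambda\lesssim N^{-2}$. □

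For constant reluctivity, this bound is attained up to the logarithm.

**Proposition 1.** *Let $\mu_f=1$ in (3), and order the edges lexicographically by their midpoints. With $D=D_0$ and $\omega=4N/(2N+1)$, we have $\kappa(M^{-1}A)=O(N)$.*

*Proof.* Here $M=(N/2)F^{\mathrm T}F$, where $F=(2+1/N)I+L^{\mathrm T}$. Orient the edges positively, and include boundary edges with the value zero. Of two neighbors at opposite offsets from an edge $e$, exactly one occurs in row $e$ of $L^{\mathrm T}$.

The two parallel neighbors that occur combine with $2u_e$ into two differences. For each perpendicular direction, the four neighbors have offsets $(\xi/2,\eta/2)$ and entries $\xi\eta$, where $\xi,\eta=\pm1$. The two that occur are not opposite. They are therefore unit translates of each other and have entries of opposite signs. Hence

$$\|Fu\|\lesssim N^{-1}\|u\|+|u|_1\lesssim|u|_1.$$

By (5), every field $y$ differs by a gradient from a field $u$ with $|u|_1=\|Cy\|$. As in the proof of Theorem 1, the nonzero eigenvalues of $M^{-1}A$ are $\gtrsim1/N$. By (15), they are at most one. □

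## 6 | CONCLUDING REMARK

For the singular curl–curl matrix (3), a suitable ordering and diagonal give MINRES with E-SSOR a convergence rate independent of the mesh size, with no additional unknowns or off-diagonal entries. With the original diagonal, no ordering or relaxation parameter can do this.

The proof requires a uniform grid on a cube and bounded contrast. Its block size and its spectral constants are large and have not been optimized, and we have performed no numerical experiments. Whether the null space can be used in the same way with practical constants, or on unstructured meshes, remains open.
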